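# Projections onto matrix product constraints with an application to split feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix product constraint asks for $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{r\times n}$ with $XY=G$. Chen, Pong, Tan and Zeng asked how to project onto this constraint in the Frobenius norm when $G=I_r$. For that case, we show that approximating the distance within some fixed factor greater than one is NP-hard, while a closed formula achieves the factor $1+\sqrt2$. At distances below $\sqrt2$, the exact projection is the unique minimizer of an explicit convex function. Our main result treats every $G$ of rank at most $r$. We give a semidefinite relaxation and a rounding procedure which, in exact arithmetic, returns a feasible pair whose distance is optimal within a factor $O(\log^3(2r))$. This factor is independent of $m$, $n$ and the conditioning of the data. For rational data, the distance can be estimated within such a factor in polynomial time. Finally, we show that the split feasibility algorithm of Chen et al. needs only tractable projections when its second set is compact and its stepsizes are suitably bounded.

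## 1 Introduction

Sparse and nonnegative factorizations of a matrix $G$ combine the constraint $XY=G$ with simple constraints on the entries of $X$ and $Y$. To treat them by projection methods, one must find the pair with product $G$ that is nearest to a given pair $(A,B)$. The distance to that pair is also the backward error of $G$ as a computed product of $A$ and $B$.

Chen, Pong, Tan and Zeng [6, Section 9] express sparse rank factorization as a split feasibility problem over the *inverse pairs*, which correspond to $G=I_r$. They leave open how to project onto this set efficiently. Earlier, Elser [10] proposed combining tangent-space projections with "quasiprojections" that restore feasibility, and Glashoff and Bronstein [12] studied inverse pairs as a manifold. These methods are local.

There are related results for other sets. Semidefinite relaxations are exact near regular points of quadratic varieties [7], and their exactness for rectangular symplectic matrices is studied in [17]. Projection onto the semidefinite complementarity set is NP-hard by a result of Hou, Peng and Ding; see [8], which also studies its approximability. We know of no earlier global approximation guarantee for projection onto $XY=G$.

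One obstacle is that the residual does not control the distance. Take $A=\operatorname{diag}(s,1/s)$ and $B=A^{-1}+e_2e_1^T$. Then $AB\to I$ as $s\to\infty$. Yet $BA-I$ has norm $s$, so $(A,B)$ stays a fixed distance away from all inverse pairs.

We first answer the question in [6]. Unless P = NP, the distance to the inverse pairs has no polynomial-time approximation scheme. However, a closed formula gives the factor $1+\sqrt2$, and exact projection is a convex problem at distances below $\sqrt2$.

Our main result, Theorem 5, gives the factor $O(\log^3(2r))$ for every nonempty product constraint, with the feasible pair computed in exact arithmetic. We rewrite projection as a covering problem with one rank condition for each scale $t>0$. We then round a semidefinite relaxation so that different scales share their corrections. This sharing removes the dependence of the factor on conditioning.

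Several ingredients are borrowed. The scaling parameter comes from structured singular values and real perturbation values [3, 9]. The subspace construction in Proposition 1 is in the spirit of [3, 15]. Grouping fractional contributions by size is standard for covering problems [1].

Sections 2 and 3 fix notation and state the problem and its hardness. Section 4 treats inverse pairs, and Section 5 treats arbitrary $G$. Section 6 returns to split feasibility.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a pair of matrices. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $|X|=(X^TX)^{1/2}$. The distance from $Z$ to a set $\mathcal S$ is $d(Z,\mathcal S)$. The letter $c$ denotes absolute constants.

For a 1-Lipschitz function $f$ and symmetric $H,H'$, we have [4, Lemma VII.5.5]
$$\|f(H)-f(H')\|\le\|H-H'\|.\tag{1}$$
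Applying this with $f=|\cdot|$ to symmetric dilations gives Kittaneh's inequality [14]:
$$\||X|-|X'|\|^2+\||X^T|-|X'^T|\|^2\le2\|X-X'\|^2.\tag{2}$$
For $P,R\succ0$, the arithmetic-geometric mean inequality [5] gives
$$2\|T\|_2\le\|PTR^{-1}+P^{-1}TR\|_2.\tag{3}$$

Algorithms that return matrices use exact arithmetic, with eigenvalue and singular value decompositions as primitives. The terms "NP-hard" and "polynomial time" refer to rational input and the Turing model.

## 3 Problem statement and hardness

Let $G\in\mathbb R^{m\times n}$ have rank at most $r$, and define
$$C_G=\{(X,Y)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}:XY=G\}.$$
Throughout, $\hat Z=(A,B)$ is the point to be projected and $d_*=d(\hat Z,C_G)$. We write $C=C_{I_r}$. The polar decomposition gives
$$C=\{(O(K+H),(K-H)O^T):\ O^TO=I,\ H=H^T,\ K=(I+H^2)^{1/2}\}.\tag{4}$$

**Theorem 1 (Hardness of approximation).** *There is an absolute constant $\epsilon_0>0$ such that estimating $d(\hat Z,C)$ within a factor $1+\epsilon_0$ is NP-hard.*

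The proof is in the appendix.

## 4 Projection onto inverse pairs

In this section $G=I_r$.

### 4.1 A global approximation in closed form

Given $(A,B)$, put
$$H=\tfrac12(|A|-|B^T|),\qquad S=H+(I+H^2)^{1/2}.$$
Let $O$ be an orthogonal polar factor of $AS+B^TS^{-1}$. This gives a candidate $(OS,S^{-1}O^T)\in C$. Obtain a second candidate by applying the same construction to $(B,A)$ and exchanging the two output matrices. Let $\mathcal R(A,B)$ be the nearer candidate.

**Theorem 2 (Closed-form approximate projection).** *Every $\hat Z$ satisfies $\|\mathcal R(\hat Z)-\hat Z\|\le(1+\sqrt2)\,d(\hat Z,C)$.*

*Proof.* Let $(\bar X,\bar Y)=(\bar O\bar S,\bar S^{-1}\bar O^T)$ be a nearest point, with $\bar S=\bar K+\bar H$ as in (4). Add (2) for $(A,\bar X)$ and for $(B,\bar Y)$. After exchanging the two factors if necessary, we obtain
$$\||A|-\bar S\|^2+\||B^T|-\bar S^{-1}\|^2\le d_*^2.$$
Since $\bar H=(\bar S-\bar S^{-1})/2$, this yields $\|H-\bar H\|^2\le d_*^2/2$. With $K=(I+H^2)^{1/2}$, inequality (1) gives
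$$\|S-\bar S\|^2+\|S^{-1}-\bar S^{-1}\|^2=2\|H-\bar H\|^2+2\|K-\bar K\|^2\le2d_*^2.$$
Hence $(\bar OS,S^{-1}\bar O^T)$ is within $(1+\sqrt2)d_*$ of $\hat Z$. Replacing $\bar O$ by $O$ cannot increase this distance, because $O$ maximizes $\langle\cdot,AS+B^TS^{-1}\rangle$ over orthogonal matrices. ∎

### 4.2 Exact projection

Set $h(X,Y)=(XY-I,YX-I)$. For $Z\in C$ and $\Delta=(\xi,\zeta)$,
$$h(Z+\Delta)=h'(Z)\Delta+(\xi\zeta,\zeta\xi).\tag{5}$$
For orthogonal $U,V$, the isometry $(X,Y)\mapsto(U^TXV,V^TYU)$ preserves $C$. We may therefore take any given $Z\in C$ to be $(\Sigma,\Sigma^{-1})$, with $\Sigma=\operatorname{diag}(\sigma_i)\succ0$. In these coordinates,
$$(h'(Z)\Delta)_{ij}=(\xi_{ij}+\sigma_i\sigma_j\zeta_{ij})\,(\sigma_j^{-1},\sigma_i^{-1}).\tag{6}$$
The tangent space of $C$ at $Z$ is the kernel of this map. In position $(i,j)$, the normal direction is $(1,\sigma_i\sigma_j)$. Thus one singular value decomposition gives the tangent projector $\mathcal P_Z$. Since $(1+\sigma_i^2\sigma_j^2)(\sigma_i^{-2}+\sigma_j^{-2})\ge4$, we also have
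$$\|h'(Z)\Delta\|\ge2\|\Delta-\mathcal P_Z\Delta\|.\tag{7}$$

**Theorem 3 (Exact convex reformulation).** *The function*
$$F(X,Y)=\|(X,Y)-\hat Z\|^2+\|XY-I\|_*+\|YX-I\|_*$$
*is convex. Suppose that $\bar Z=(\bar X,\bar Y)\in C$, that $\hat Z-\bar Z$ is normal to $C$ at $\bar Z$, and that*
$$\rho:=\|A-\bar X\|_2+\|B-\bar Y\|_2<2.$$
*Then $\bar Z$ is the unique projection of $\hat Z$ and the unique minimizer of $F$. Such a point exists whenever $d_*<\sqrt2$. For every $r$, uniqueness can fail when $d_*=\sqrt2$.*

*Proof.* If $\|\Lambda_1\|_2,\|\Lambda_2\|_2\le a$, then
$$|\langle\Lambda_1,\xi\zeta\rangle+\langle\Lambda_2,\zeta\xi\rangle|\le a\|(\xi,\zeta)\|^2.\tag{8}$$
By duality of the nuclear and spectral norms, $F$ is therefore a supremum of convex quadratics.

Assume $\rho\le2$ and use the coordinates above at $\bar Z$. Normality means that
$$\hat Z-\bar Z=(\Sigma^{-1/2}T\Sigma^{-1/2},\ \Sigma^{1/2}T\Sigma^{1/2})$$
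for some $T$. Define $\Lambda$ by $\Sigma^{1/2}\Lambda\Sigma^{-1/2}+\Sigma^{-1/2}\Lambda\Sigma^{1/2}=2T$. Two applications of (3) give $\|\Lambda\|_2\le\|T\|_2\le\rho/2$. Also, (6) gives $h'(\bar Z)^*(\Lambda,\Lambda)=2(\hat Z-\bar Z)$. By (5) and (8), every pair $Z$ satisfies
$$F(Z)\ge\|Z-\hat Z\|^2+\langle(\Lambda,\Lambda),h(Z)\rangle\ge F(\bar Z)+(1-\rho/2)\|Z-\bar Z\|^2.\tag{9}$$
This proves both uniqueness claims. If $d_*<\sqrt2$, any nearest point has a normal residual and $\rho\le\sqrt2d_*<2$.

Finally, take $A=B=\operatorname{diag}(0,1,\dots,1)$. The two pairs $X=Y=\operatorname{diag}(\pm1,1,\dots,1)$ have normal residuals, $\rho=2$ and distance $\sqrt2$. By (9), both are nearest points. ∎

Closer to $C$, an iteration of the kind proposed in [10] suffices, with $\mathcal R$ restoring feasibility.

**Theorem 4 (Uniform linear convergence).** *Suppose that $d_*<1/7$, and let $\bar Z$ be the projection of $\hat Z$. Define*
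$$Z_0=\mathcal R(\hat Z),\qquad Z_{j+1}=\mathcal R\big(Z_j+\mathcal P_{Z_j}(\hat Z-Z_j)\big).$$
*Then $\|Z_j-\bar Z\|\le(2+\sqrt2)d_*(7d_*)^j$.*

*Proof.* By Theorem 2, $\|\mathcal R(Z)-\bar Z\|\le(2+\sqrt2)\|Z-\bar Z\|$ for every $Z$. This covers $j=0$. Put $e=\|Z_j-\bar Z\|$ and $\mathcal P=\mathcal P_{Z_j}$.

By (7), we can write $\hat Z-\bar Z=h'(\bar Z)^*\Lambda$ with $\|\Lambda\|\le d_*/2$. The operator $h'(\bar Z)-h'(Z_j)$ has norm at most $\sqrt2e$, and $\mathcal Ph'(Z_j)^*=0$. Hence $\|\mathcal P(\hat Z-\bar Z)\|\le d_*e/\sqrt2$. Moreover, (5) and (7) give $\|(I-\mathcal P)(\bar Z-Z_j)\|\le e^2/(2\sqrt2)$.

The difference of these two vectors is $Z_j+\mathcal P(\hat Z-Z_j)-\bar Z$. So, if $e\le(2+\sqrt2)d_*$,
$$\|Z_{j+1}-\bar Z\|\le(2+\sqrt2)\Big(\frac{d_*}{\sqrt2}+\frac e{2\sqrt2}\Big)e\le7d_*e.$$
The claim follows by induction. ∎

## 5 Projection onto an arbitrary product constraint

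We now assume only that $\operatorname{rank}G\le r$.

### 5.1 A covering reformulation

For $t>0$, define
$$M_t=\begin{bmatrix}B&tI_r\\t^{-1}G&A\end{bmatrix}.$$
A *budget* is a matrix $W=\operatorname{diag}(W_1,W_2)\succeq0$ with blocks of orders $n$ and $r$. It *covers* $t$ if $W-M_t^TM_t$ has at most $r$ negative eigenvalues. Equivalently, this matrix is positive semidefinite on some $n$-dimensional subspace. At the vector $(tv,-u)$, its quadratic form equals $p+t^2q$, where
$$p(v,u)=u^TW_2u-\|Gv-Au\|^2,\qquad q(v,u)=v^TW_1v-\|Bv-u\|^2.\tag{10}$$

Let $XY=G$ and $\Delta=\operatorname{diag}(B-Y,A-X)$. Then $M_t-\Delta$ has rank $r$. If $\Theta_t$ is the orthogonal projector onto its range, then
$$M_t^T(I-\Theta_t)M_t=\Delta^T(I-\Theta_t)\Delta\preceq\Delta^T\Delta.\tag{11}$$
So some budget of trace $d_*^2$ covers every $t$. The next result is the converse.

**Proposition 1 (From a cover to a factorization).** *Outside a proper algebraic subset of budgets, the following holds. If $W$ covers every $t>0$, then one can compute $Z\in C_G$ with $\|Z-\hat Z\|^2\le\operatorname{tr}W$.*

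*Proof.* Let $P,Q$ be the matrices of $p,q$, and let $g=\operatorname{rank}G$. The matrix $Q$ is nonsingular when $W_1\succ0$, and $\ker P\supseteq\ker G\times\{0\}$. Hence $\lambda^{g-n}\det(P+\lambda Q)$ is a polynomial in $\lambda$ of degree $r+g$.

We claim that its roots are distinct and nonzero for generic $W$. This is the nonvanishing of a polynomial in $W$, so one example suffices. Replace $W$ by $LW$ and let $L\to\infty$. Substitute $\lambda=Lz$ or $\lambda=z/L$, and rescale the two blocks of coordinates. The pencil tends to
$$\operatorname{diag}(zW_1,\ W_2-zI)\quad\text{or}\quad\operatorname{diag}(zW_1-G^TG,\ W_2),$$
respectively. For suitable $W\succ0$, these limits have $r$ and $g$ distinct nonzero roots. This proves the claim.

Thus $Q^{-1}P$ is diagonalizable over $\mathbb C$. Its eigenvectors split $\mathbb R^{n+r}$ into lines and planes that are mutually orthogonal for both $p$ and $q$.

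On a plane belonging to a nonreal eigenvalue $\vartheta$, the forms are $\operatorname{Re}(\vartheta z^2)$ and $\operatorname{Re}(z^2)$ in a suitable complex coordinate $z$. Every $p+\lambda q$ has exactly one positive eigenvalue there, and we can select a vector with $p,q>0$.

On each line, normalize a generator so that $q=\pm1$. Select the generators with $q=1$ and $p\ge0$. Those with $q=-1$ and $p\le0$ are negative for every $\lambda>0$. The others have $(p,q)=(-\alpha_i,1)$ or $(\beta_j,-1)$, with $\alpha_i,\beta_j>0$.

Suppose we are still $k>0$ vectors short of $n$. For every $\lambda>0$ that is not a root, the covering assumption gives
$$\#\{i:\alpha_i<\lambda\}+\#\{j:\beta_j>\lambda\}\ge k.$$
In particular, both lists have at least $k$ members. Let $\alpha_1<\dots<\alpha_k$ be the smallest members of the first list and $\beta_1<\dots<\beta_k$ the largest of the second. If $\beta_i<\alpha_i$, a value of $\lambda$ between them makes the count at most $(i-1)+(k-i)<k$. So $\alpha_i\le\beta_i$. Select the sum of the two corresponding generators, which has $(p,q)=(\beta_i-\alpha_i,0)$.

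Any $n$ of the selected vectors span an $n$-dimensional subspace on which $p,q\ge0$. Since $q(0,u)<0$ for $u\ne0$, this subspace is a graph $u=Yv$. The inequality $q\ge0$ gives $\|Y-B\|^2\le\operatorname{tr}W_1$. The inequality $p\ge0$ gives $\|(G-AY)v\|\le\|W_2^{1/2}Yv\|$ for all $v$. Hence $G-AY=\Gamma W_2^{1/2}Y$ with $\|\Gamma\|_2\le1$. Then $X=A+\Gamma W_2^{1/2}$ satisfies $XY=G$ and $\|X-A\|^2\le\operatorname{tr}W_2$. ∎

Up to a constant factor and a small additive error, finitely many scales suffice.

**Lemma 1.** *Let $W$ be a budget, let $0<\epsilon\le1$, and let*
$$R\ge\max\{1,\|A\|_2,\|B\|_2,\|G^\dagger\|_2,\|W\|_2^{1/2}\}.$$

*(i) If $W$ covers $t$, then $2W$ covers $[t/\sqrt2,\sqrt2t]$.*

*(ii) The budget $\epsilon^2I$ covers every $t\ge\|G-AB\|_2/\epsilon$.*

*(iii) If $W$ covers some $\tau\le\epsilon/(10R^3)$, then $2(W+\epsilon^2I)$ covers $(0,\tau]$.*

*Proof.* Part (i) follows from (10), using the same subspace of pairs $(v,u)$. For (ii), use the subspace $u=Bv$.

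For (iii), take a unit vector $x=(v,u)$ in an $n$-dimensional subspace on which $\|M_\tau x\|\le\|W^{1/2}x\|$. The second block row shows that $v_1=G^\dagger Gv$ has norm at most $2R^2\tau$. For $0<t\le\tau$, put $x'=(v-(1-t/\tau)v_1,u)$. The map $x\mapsto x'$ is linear and invertible, and $\|x'\|\ge1/2$. Also $\|M_tx'-M_\tau x\|\le3R^3\tau$. Therefore
$$\|M_tx'\|\le\|W^{1/2}x'\|+5R^3\tau\le\|W^{1/2}x'\|+\epsilon\|x'\|.$$
Squaring gives the claim. ∎

For a finite set $\mathcal T$ of scales, consider the semidefinite program
$$\begin{aligned}s:=\min_{W,\Theta_t}\ \ &\operatorname{tr}W\\ \text{s.t.}\ \ &W\text{ is a budget},\quad W\succeq M_t^T(I-\Theta_t)M_t,\\ &0\preceq\Theta_t\preceq I,\quad\operatorname{tr}\Theta_t\le r\qquad(t\in\mathcal T).\end{aligned}\tag{12}$$
By (11), $s\le d_*^2$.

### 5.2 Rounding all scales at once

Rounding each $\Theta_t$ separately and adding the resulting budgets would lose a factor $|\mathcal T|$. The following bound does not depend on $|\mathcal T|$.

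**Proposition 2 (Rounding).** *Let*
$$M_t=\begin{bmatrix}M_{11}&tM_{12}\\t^{-1}M_{21}&M_{22}\end{bmatrix}$$
*be any family of block matrices with $N$ rows, and put $\ell=\lceil\log_2(4N)\rceil$. Let $\mathcal T$ be a finite set of integer powers of $2$. Suppose that the singular values satisfy*
$$\sum_j\big(1-\sigma_j(M_t)^{-2}\big)_+\le r\qquad(t\in\mathcal T).\tag{13}$$
*Then, for any $W\succeq0$, one can compute $\Omega\succeq0$ with $\operatorname{tr}(W\Omega)\le c\ell^6\operatorname{tr}W$ such that $\Omega-M_t^TM_t$ has at most $r$ negative eigenvalues for every $t\in\mathcal T$.*

*Proof.* We construct a random $\Omega$ that always satisfies the eigenvalue condition and has $\mathbb E\Omega\preceq c\ell^6I$. Put $\delta=1/(12\sqrt\ell)$, and let $\mu_0$ be the least power of $2$ that is at least $576\ell^2$.

*Step 1: assign a level to each scale.* Fix $t$, and let $\sigma_1^2,\dots,\sigma_N^2$ be the eigenvalues of $M_tM_t^T$. We will have $\Omega\succeq\mu_0I$, so discard $t$ if at most $r$ of them exceed $\mu_0$. Otherwise put
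$$k=\#\{j:\sigma_j^2>2\}-r\ge1.$$
By (13), $\sum_{\sigma_j^2>2}\sigma_j^{-2}\ge k$. Fewer than $k$ eigenvalues lie in $(2,\mu_0]$, and they contribute at most $k/2$ to this sum. Those above $4N$ contribute at most $1/4$.

Hence there is a power of two $\mu\in[\mu_0,4N)$ such that $(\mu,2\mu]$ contains $b\ge\mu k/(4\ell)$ eigenvalues. Call $\mu$ the *level* of $t$. Let $\bar k$ be the power of two in $[k,2k)$. Each of $\mu$ and $\bar k$ takes at most $\ell$ values. In Steps 2–5 we fix one level $\mu$.

*Step 2: choose bases simultaneously for all scales.* Consider the graph
$$\mathcal G_t=\{(\mu^{-1/2}M_t^Ty,\ y):y\in\mathbb R^N\}.$$
Its ambient space splits as $\mathcal H_1\oplus\mathcal H_2$, where $\mathcal H_i$ consists of the coordinates of the $i$th column block and the $i$th row block. Multiplying the $\mathcal H_2$-component by $t$ maps $\mathcal G_1$ onto $\mathcal G_t$.

Diagonalize the compression to $\mathcal G_1$ of the projector onto $\mathcal H_1$. This gives an orthonormal basis $\alpha_je_j+\beta_jf_j$ of $\mathcal G_1$, with $\alpha_j,\beta_j\ge0$. Here $e_j\in\mathcal H_1$ and $f_j\in\mathcal H_2$ are mutually orthogonal unit vectors, except that we set a vector to zero when its coefficient vanishes. Order the indices so that $\gamma_j=\beta_j/\alpha_j\in[0,\infty]$ is nondecreasing. The vectors
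$$g_j(t)=\frac{\alpha_je_j+t\beta_jf_j}{\sqrt{\alpha_j^2+t^2\beta_j^2}}$$
form an orthonormal basis of $\mathcal G_t$, and
$$\|g_j(t)-e_j\|\le t\gamma_j,\qquad\|g_j(t)-f_j\|\le1/(t\gamma_j).\tag{14}$$
Let $\Phi_t$ and $E$ be the matrices with columns $g_j(t)$ and $e_j$.

Define a seminorm by $\phi_t(x,y)=d((x,0),\mathcal G_t)$. It is bounded by the Euclidean norm. The formula for $g_j(t)$ shows that $\phi_t$ is nondecreasing in $t$ on $\mathcal H_1$ and nonincreasing in $t$ on $\mathcal H_2$. For $v=(\mu^{-1/2}M_t^Ty,y)$, expanding $y$ in eigenvectors of $M_tM_t^T$ gives
$$\phi_t(v)^2=\sum_j\frac{\sigma_j^2}{\mu+\sigma_j^2}\,y_j^2,\qquad\|v\|^2=\sum_j\Big(1+\frac{\sigma_j^2}\mu\Big)y_j^2.\tag{15}$$
Consequently, if $t$ has level $\mu$, then $\phi_t(\Phi_ta)^2\ge\frac29\|a\|^2$ for all $a$ in a $b$-dimensional subspace of $\mathbb R^N$.

*Step 3: assign a block of indices to each scale.* Split the initial segment $\{j:t\gamma_j\le\delta\}$ into at most $\ell$ dyadic intervals, called *left blocks*. Split the final segment $\{j:t\gamma_j\ge1/\delta\}$ likewise into *right blocks*, using dyadic intervals counted from the right end. The remaining indices form the *middle block*. There are at most $3\ell$ blocks.

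On at least one block $\mathcal I$, the restriction of the form $a\mapsto\phi_t(\Phi_ta)^2$ has at least $b/(3\ell)$ eigenvalues above $9\delta^2$. Otherwise, some unit vector $a$ in the subspace from Step 2 would be orthogonal to all such eigenvectors of all blocks. That would give the contradiction
$$\phi_t(\Phi_ta)\le3\delta\sum_{\mathcal I}\|a_{\mathcal I}\|\le3\delta\sqrt{3\ell}<\sqrt{2/9}.$$
Assign such a block to $t$. With $\theta=24\ell^2/\mu\le1$, it supplies at least $\bar k/\theta$ orthonormal eigenvectors with eigenvalues above $9\delta^2$.

*Step 4: share the samples.* Put two scales in the same class if they have the same $\bar k$ and the same left block, or the same $\bar k$ and the same right block. A scale assigned its middle block forms a class by itself. Represent a left class by its smallest scale and a right class by its largest.

For each class, choose $\bar k$ of its representative's eigenvectors from Step 3 uniformly at random. Let $U$ have these vectors as columns. Then
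$$\mathbb E\,UU^T\preceq\theta P_{\mathcal I},\tag{16}$$
where $P_{\mathcal I}$ is the coordinate projector. For every $t$ in the class, put $V_t=\Phi_tU$. We claim that
$$\phi_t(v)\ge\delta\|v\|\qquad(v\in\operatorname{range}V_t).\tag{17}$$
This is immediate for a middle class. For a left class with representative $t_0\le t$, take a unit vector $a\in\operatorname{range}U$. By (14), the orthogonality of the spaces $\operatorname{span}\{e_j,f_j\}$, and monotonicity,
$$\phi_t(\Phi_ta)\ge\phi_t(Ea)-\delta\ge\phi_{t_0}(Ea)-\delta\ge\phi_{t_0}(\Phi_{t_0}a)-2\delta\ge\delta.$$
Right classes are symmetric.

*Step 5: dominate all samples by one matrix.* We construct $\Xi_\mu$ with $\Xi_\mu\succeq V_tV_t^T$ for every $t$ of level $\mu$.

For the middle classes, include every $V_tV_t^T$. Each index lies in the middle block for at most $2\log_2(1/\delta)+1$ scales. By (16), these terms have total expectation at most $c\theta\ell I$.

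For the left classes, use
$$V_tV_t^T\preceq2EUU^TE^T+2(\Phi_t-E)UU^T(\Phi_t-E)^T.$$
Include the first term once per class. An index lies in at most $\ell$ dyadic intervals, and hence in the blocks of at most $\ell^2$ left classes. These terms therefore have total expectation at most $2\theta\ell^2I$.

Include the second term for every $t$. For each $j$, the sum of $(t\gamma_j)^2$ over dyadic $t$ with $t\gamma_j\le\delta$ is at most $1$. By (14) and (16), these terms have total expectation at most $2\theta I$.

Treat the right classes in the same way. The sum $\Xi_\mu$ of all included terms satisfies $\mathbb E\,\Xi_\mu\preceq c\ell^4\mu^{-1}I$.

*Step 6: verify the eigenvalue condition.* Let $\Xi'_\mu$ be the compression of $\Xi_\mu$ to the vectors $(x,0)$, and set
$$\Omega=(\mu_0+18\delta^{-2})I+4\delta^{-2}\sum_\mu\mu\,\Xi'_\mu.$$
Then $\mathbb E\Omega\preceq c\ell^6I$.

Fix $t$ of level $\mu$. Let $\mathcal Y_0$ be the spectral subspace of $M_tM_t^T$ for $[0,2]$. It has dimension $N-r-k$. For $v=(\mu^{-1/2}M_t^Ty,y)\in\operatorname{range}V_t$, write $y=y^0+y^1$ with $y^0\in\mathcal Y_0$ and $y^1\perp\mathcal Y_0$. By (15) and (17),
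$$\delta^2\|v\|^2\le(2/\mu)\|v\|^2+\|y^1\|^2.$$
Since $\mu\ge4/\delta^2$, it follows that $\|y^0\|\le\|v\|\le\sqrt2\|y^1\|/\delta$. In particular, $v\mapsto y^1$ is injective. So $\mathcal Y_0$ and the vectors $y^1$ span a space $\mathcal Y$ of codimension at most $r$.

Take a unit vector $z=z^0+y^1\in\mathcal Y$, where $z^0\in\mathcal Y_0$. For every $x$,
$$|\langle M_tx,z\rangle|=\big|\langle x,M_t^T(z^0-y^0)\rangle+\sqrt\mu\,\langle(x,0),v\rangle\big|\le\frac3\delta\|x\|+\frac{\sqrt{2\mu}}\delta\|V_t^T(x,0)\|.$$
Squaring and maximizing over $z$ gives $M_t^TP_{\mathcal Y}M_t\preceq\Omega$, where $P_{\mathcal Y}$ projects onto $\mathcal Y$. The remainder $M_t^T(I-P_{\mathcal Y})M_t$ has rank at most $r$, as required.

Finally, $\operatorname{tr}(W\Omega)$ is a constant plus one cost for each selected eigenvector. Choosing the $\bar k$ cheapest eigenvectors in each class makes it no larger than its expectation. ∎

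### 5.3 The approximation guarantee

We may assume $AB\ne G$. Put
$$\kappa=m+n+r+\|\hat Z\|+\|G\|+\|G^\dagger\|+\|AB-G\|^{-1}.$$

**Theorem 5 (Approximate projection onto any product constraint).** *Let $\operatorname{rank}G\le r$ and $AB\ne G$. For a suitable $J=O(\log\kappa)$, consider (12) with $\mathcal T=\{2^j:|j|\le J\}$. Then the following hold.*

*(i) The optimal value satisfies $s\le d_*^2\le c\log^6(2r)\,s$.*

*(ii) From a feasible solution of (12) that is optimal up to a suitable additive error $\kappa^{-O(1)}$, one obtains with probability one a pair $Z\in C_G$ with*
$$\|Z-\hat Z\|\le c\log^3(2r)\,d_*.$$
*The number of arithmetic operations and matrix decompositions is polynomial in $m,n,r,J$.*

*(iii) For rational data, $d_*$ can be estimated within a factor $c\log^3(2r)$ in polynomial time.*

*Proof.* Expanding $AB-XY$ gives $\|AB-G\|\le\|\hat Z\|d_*+d_*^2/2$. A singular value decomposition of $G$ gives a feasible pair of squared norm $2\|G\|_*$. Thus
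$$d_-:=\min\Big\{1,\frac{\|AB-G\|}{1+\|\hat Z\|}\Big\}\le d_*\le\|\hat Z\|+\sqrt{2\|G\|_*}=:d_+.$$

Let $0<\epsilon\le1$, to be fixed below. Take a feasible budget for (12) of trace at most $s+\epsilon^2$, and add $\epsilon^2I$ to obtain $W\succ0$. The matrices $M_tW^{-1/2}$ have the form required in Proposition 2. If $y_j$ is a left singular vector of $M_tW^{-1/2}$ with singular value $\sigma_j$, then (12) gives $y_j^T\Theta_ty_j\ge(1-\sigma_j^{-2})_+$. Summing over $j$ proves (13).

Since $\operatorname{rank}[G\ \ A]\le2r$, we can rotate the second block row and delete zero rows so that $N\le3r$. This leaves $M_t^TM_t$ unchanged and gives $\ell=O(\log(2r))$.

Apply Proposition 2, and let $W'$ be twice the block-diagonal part of $W^{1/2}\Omega W^{1/2}$. Then $W'\succeq W^{1/2}\Omega W^{1/2}$, so $W'$ covers $\mathcal T$. Let $R$ be as in Lemma 1 for $W'$. If
$$2^J\ge\max\{\|G-AB\|_2,10R^3\}/\epsilon,\tag{18}$$
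then $2(W'+\epsilon^2I)$ covers every $t>0$.

Add a random budget of trace at most $\epsilon^2$, drawn from a distribution with a density. With probability one, Proposition 1 gives $Z\in C_G$ with
$$\|Z-\hat Z\|^2\le c_1\ell^6\big(s+(n+r)\epsilon^2\big)$$
for an absolute constant $c_1\ge1$.

Choose $\epsilon^2=d_-^2/(2c_1\ell^6(n+r))$. Since $d_-\le d_*\le\|Z-\hat Z\|$, we get $\|Z-\hat Z\|^2\le2c_1\ell^6s$. Moreover, $\operatorname{tr}W'\le c\ell^6(d_+^2+1)$ regardless of $J$. So $R$, and then $J=O(\log\kappa)$, can be fixed in advance to satisfy (18). This proves (i) and (ii).

For rational data, $\log\kappa$ is polynomial in the input length. Program (12) has an explicit strictly feasible point, and it becomes bounded after adding an explicit bound on $\operatorname{tr}W$. Also $s\ge d_-^2/(2c_1\ell^6)$. The ellipsoid method [13] therefore estimates $s$ within a factor $2$ in polynomial time, which proves (iii). ∎

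## 6 Sparse factorization of rectangular matrices

Let $G=F_1F_2$, where $F_1\in\mathbb R^{m\times r}$ and $F_2\in\mathbb R^{r\times n}$ have rank $r$. Put $\mathcal A(X,Y)=(F_1X,YF_2)$. The formulation in [6, Section 9] seeks $Z\in C$ with $\mathcal AZ\in D$, where $D$ imposes sparsity. We take $D$ to be nonempty and compact, for instance by also bounding the entries.

The linesearch algorithm of [6] projects onto $C$ the trial points
$$Z^j-L^{-1}\mathcal A^*(\mathcal AZ^j-\eta^j),\qquad L\ge L_{\min},$$
where $Z^j\in C$ and $\eta^j$ is a nearest point of $D$ to $\mathcal AZ^j$. Its acceptance rule ensures $d(\mathcal AZ^j,D)\le d(\mathcal AZ^0,D)$. By [6, Section 4], its iterates are bounded and all their cluster points are stationary, provided the horizon cones satisfy $C^\infty\cap\mathcal A^{-1}D^\infty=\{0\}$.

**Corollary 1.** *Let $D$ be nonempty and compact, and let $L_{\min}\ge14\|\mathcal A\|_2\,d(\mathcal AZ^0,D)$. Then every trial point has a unique projection onto $C$. The iteration in Theorem 4 finds it to accuracy $\epsilon\in(0,1/2)$ with $O(\log(1/\epsilon))$ products and decompositions of $r\times r$ matrices. With exact projections, the iterates are bounded and all their cluster points are stationary.*

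*Proof.* Each trial point is within $1/14$ of $Z^j\in C$. Theorems 3 and 4 apply, with contraction factor at most $1/2$. The horizon condition holds because $D^\infty=\{0\}$ and $\mathcal A$ is injective. ∎

## 7 Conclusion and future work

Projection onto inverse pairs is NP-hard to approximate arbitrarily well, but it has a closed-form constant-factor approximation and is a convex problem at distances below $\sqrt2$. For arbitrary nonempty product constraints, a factor polylogarithmic in the inner dimension is attainable regardless of conditioning.

We do not know whether a constant factor is possible for every $G$. The constants in Proposition 2 are large, and we have not studied the behavior of Proposition 1 in floating-point arithmetic. Both points matter for a practical version of Theorem 5.

## Appendix: Proof of Theorem 1

We use two known results.

- For some $\xi>0$, it is NP-hard to estimate the maximum cut of a 3-regular graph on $\nu$ vertices within $\xi\nu$ [2].
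- The group $EL_3(\mathbb Z[x])$, generated by the twelve elementary matrices with an off-diagonal entry $1$ or $x$, has property (T) [11]. Thus, in any orthogonal representation, the distance from a vector to the invariant subspace is at most $c$ times its largest displacement by a generator.

Our use of the second fact is related to the separated quantum expanders of [16]. Below, a *reflection* is a symmetric orthogonal matrix, and $[S,T]=ST-TS$.

*Step 1: pass to a cone.* Replacing $K$ by $|H|$ in (4) gives a cone $C'$ at Hausdorff distance at most $\sqrt{2r}$ from $C$. Hence, for $L>0$,
$$|d(L\hat Z,C)-L\,d(\hat Z,C')|\le\sqrt{2r}.\tag{19}$$
For $A,B\succeq0$, we claim that
$$d(\hat Z,C')^2=\|\hat Z\|^2-\max_\Pi\big(\|\Pi A\Pi\|^2+\|\Pi^\perp B\Pi^\perp\|^2\big),\tag{20}$$
where $\Pi$ ranges over orthogonal projectors.

The pair $(\Pi A\Pi,\Pi^\perp B\Pi^\perp)$ lies in $C'$, which gives "$\le$". Conversely, each $(X,Y)\in C'$ satisfies $X=\Pi_1X\Pi_2$ and $Y=\Pi_2^\perp Y\Pi_1^\perp$ for some projectors. Moreover,
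$$\|\Pi_1A\Pi_2\|^2=\langle A^{1/2}\Pi_1A^{1/2},A^{1/2}\Pi_2A^{1/2}\rangle\le\tfrac12\sum_{i=1}^2\|\Pi_iA\Pi_i\|^2.$$
The same inequality holds for $B$, and "$\ge$" follows.

*Step 2: expand to second order.* Let $T$ be a symmetric matrix with $q\times q$ blocks of order $N$ and zero diagonal blocks. In this step, implied constants depend only on $q$ and a bound on $\|T\|_2$. Define
$$\Lambda=\operatorname{diag}(a^2I_N)_{a=1}^q,\qquad E_{ab}=\frac{|a^2-b^2|}{2ab}T_{ab},\qquad A=\Lambda+\epsilon E,\quad B=\Lambda-\epsilon E.$$
For small $\epsilon$, both $A$ and $B$ are positive definite. With $R=2\Pi-I$, formula (20) becomes $\frac12\|\hat Z\|^2-\max_Rg(R)$, where
$$g(R)=\epsilon\langle\Lambda E+E\Lambda,R\rangle-\tfrac14\|[\Lambda,R]\|^2-\tfrac{\epsilon^2}4\|[E,R]\|^2.$$

A maximizer satisfies $g(R)\ge g(I)=0$, so its off-diagonal blocks have norm $O(\epsilon\sqrt N)$. Let $S$ be the sign of its block-diagonal part, with $\operatorname{sign}0=1$. This is a nearest reflection to that part, so $\Delta=R-S$ also has norm $O(\epsilon\sqrt N)$.

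Write $M^\pm=(M\pm SMS)/2$. The identity $R^2=I$ gives $\Delta^+=-S\Delta^2/2$, which has nuclear norm $O(\epsilon^2N)$. Therefore
$$g(R)=\sum_{a\ne b}\Big(\epsilon(a^2+b^2)\langle E^-_{ab},\Delta_{ab}\rangle-\tfrac14(a^2-b^2)^2\|\Delta_{ab}\|^2\Big)-\epsilon^2\|E^-\|^2+O(\epsilon^3N).$$
Each summand is maximized at $\Delta^*_{ab}=2\epsilon(a^2+b^2)(a^2-b^2)^{-2}E^-_{ab}$. This yields $g(R)\le\epsilon^2\|T^-\|^2+O(\epsilon^3N)$.

Conversely, take any block-diagonal reflection $S$ and set $\Delta^*_{aa}=0$. Then $\Delta^*$ anticommutes with $S$, and the reflection $(S+\Delta^*)(I+(\Delta^*)^2)^{-1/2}$ attains this bound up to $O(\epsilon^3N)$. Thus
$$d(\hat Z,C')^2=\tfrac12\|\hat Z\|^2-\epsilon^2\|T\|^2+\tfrac{\epsilon^2}2\psi+O(\epsilon^3N),\tag{21}$$
where
$$\psi=\min_{S_1,\dots,S_q\ \text{reflections}}\ \sum_{a<b}\|S_aT_{ab}+T_{ab}S_b\|^2.$$

*Step 3: encode cuts.* Take a 3-regular graph on $\nu$ vertices, and let $u$ be the least number of edges left uncut by a bipartition. Its adjacency matrix is a sum of three permutation matrices $\pi_1,\pi_2,\pi_3$.

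Choose a prime $p\in(\nu,2\nu]$, and put $k=p^2+p+1$ and $N=\nu k$. Let $EL_3(\mathbb Z[x])$ act on $\nu$ copies of the projective plane over $\mathbb F_p$, using $x\mapsto i$ on the $i$th copy. Let $O_1,\dots,O_{12}$ be the permutation matrices of the generators.

The action on each copy is doubly transitive. By the Chinese remainder theorem, it is also transitive on pairs of points from any two given distinct copies. So the matrices commuting with every $O_l$ have the form
$$\operatorname{diag}(\chi)\otimes I_k+M\otimes\mathbf1\mathbf1^T.\tag{22}$$

Fix an integer $w$. Attach fifteen cycles to block $1$, otherwise disjoint, so that $q=43$:

- For each $\pi_l$, use a triangle whose successive blocks of $T$ are $wI$, $wI$ and $\pi_l\otimes I_k$.
- For each $O_l$, use a four-cycle whose successive blocks are $wI$, $wI$, $wI$ and $wO_l$.

Complete $T$ symmetrically, with all other blocks zero. For an optimal cut $\chi\in\{\pm1\}^\nu$, take $S_1=\operatorname{diag}(\chi)\otimes I_k$ and alternate signs along the identity edges. This gives $\psi\le8ku\le12N$.

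At a minimizer, every term is therefore at most $12N$. The four-cycles force $\|[S_1,O_l]\|=O(\sqrt N/w)$. In each triangle, the last reflection is within $O(\sqrt N/w)$ of $S_1$. By property (T), $S_1$ is within $O(\sqrt N/w)$ of its orthogonal projection onto the space (22).

That projection is an average of conjugates of $S_1$, so it is a contraction. Hence $|\chi_i|\le1$, and the second term of (22) has rank at most $\nu$ and norm at most $2\sqrt\nu$. Replacing $\chi$ by its sign at most doubles the distance from $\operatorname{diag}(\chi)\otimes I_k$ to the reflection $S_1$. Evaluating the three terms involving the $\pi_l$ now gives
$$8ku-c(w^{-1}+k^{-1/2})N\le\psi\le8ku.\tag{23}$$

Choose the constant $w$ large, then a small rational $\epsilon$, and finally $L$ large and $\epsilon_0$ small. Since $d(\hat Z,C')^2=O(N)$, relations (19), (21) and (23) turn a $(1+\epsilon_0)$-estimate of $d(L\hat Z,C)$ into an estimate of $u$ within $\xi\nu$, for all large $\nu$. The construction is rational and takes polynomial time. ∎
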